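\documentclass[11pt,envcountsame,envcountsect,runningheads]{llncs}

\usepackage[a4paper,margin=2.9cm]{geometry}
\usepackage{latexsym}
\usepackage{amssymb}

\newcommand{\ovl}[1]{\overline{#1}}
\newcommand{\Var}{\mathit{Vars}}
\newcommand{\inp}[1]{\mathit{input}\_#1}
\newcommand{\ans}[1]{\mathit{ans}\_#1}
\newcommand{\myend}{\mbox{}\hfill\mbox{\scriptsize$\vartriangleleft$}}

\title{Query-Subquery Nets: A Short Completeness Proof
under a Corrected Depth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Completeness Proof for Query-Subquery Nets}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
The QSQN method of Nguyen and Cao evaluates queries to Horn knowledge bases
under a term-depth bound $l$ and an arbitrary control strategy. Its
completeness theorem is false as originally printed: a program with two
clauses refutes it. We prove the theorem with one hypothesis added, namely
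that the bound also holds for the answer to each intensional subgoal of the
given SLD-refutation. This hypothesis is vacuous without function symbols, and
every refutation satisfies it when $l$ is large enough. The proof reads the
final net as a set of clauses closed under substitution, checks two closure
rules, and makes one induction. It needs no lifting lemma. The same reading
gives short proofs of soundness and, for fixed $l$ and bounded arities, of
PTIME data complexity.
\end{abstract}

%-------------------------------------------------------------------------------

\section{Introduction}
\label{section: intro}

A Horn knowledge base combines a definite logic program with a collection of
stored facts, both of which may contain variables and function symbols.
Top-down evaluation can then build terms of unbounded depth, so tabling alone
does not make it terminate. A simple remedy is to discard whatever is deeper
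than a bound $l$. A completeness theorem must then say which answers survive.

This paper studies that question for the query-subquery net method (QSQN) of
Nguyen and Cao~\cite{NC}, a descendant of the methods of Vieille~\cite{Vie86}
and of Madali\'nska-Bugaj and Nguyen~\cite{MN}. The completeness theorem
of~\cite[Section~4]{NC} concerns an SLD-refutation of $\gets q(\ovl{x})$ with
leftmost selection and computed answer $\theta$. It asserts that, if $\theta$
and all goals of the refutation have term-depth at most $l$, then QSQN returns
a tuple more general than $\ovl{x}\theta$. In this form the assertion is false.

\begin{example}\label{example: counter}
Let $l \geq 1$ and consider the program
\[
q \gets p(f(x)), \qquad\qquad p(f^{l+1}(0)) \gets .
\]
The goals $\gets q$, $\gets p(f(x))$, $\Box$ form a refutation. They have
term-depth at most $l$, and the computed answer is empty. However, the only
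subquery that QSQN obtains from the second clause carries the tuple
$(f^{l+1}(0))$, and the procedure \texttt{add-subquery} of~\cite{NC} discards
it as too deep. So neither $p$ nor $q$ gets an answer.

It would not help to bound the whole composition of the unifiers, since here
it is $\{x/f^l(0)\}$. For $l = 0$, replacing the first clause by
$q \gets p(x)$ refutes the printed statement as well.
\myend
\end{example}

The proof in~\cite{NC} applies its induction hypothesis to the refutation of a
body atom without checking that the answer to this atom respects the bound. We
add that condition to the hypotheses and leave the algorithm unchanged. For
every control strategy, we prove:
\begin{itemize}
\item soundness, as stated in~\cite{NC};
\item completeness for leftmost refutations in which the goals and the answers
to all intensional subgoals have term-depth at most $l$;
\item as consequences, completeness without function symbols, as stated
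in~\cite{NC}, and the fact that each correct answer is covered for all
sufficiently large $l$;
\item PTIME data complexity for fixed $l$ and function symbols of bounded arity.
\end{itemize}

The original argument matches the unifiers of the refutation with those of the
algorithm. This takes two uses of the lifting lemma, an iteration over the
clause body inside the main induction, and separate calculations with
renamings for extensional and intensional atoms. We work instead with the set
of \emph{all instances} of the clauses that the final net represents. The
unifiers of the refutation map this set into itself, so there is nothing to
match.

The ingredients have precedents. Our two closure rules are depth-bounded forms
of the instantiation and reduction rules of Earley deduction, described by
Pereira and Warren~\cite{PW} and argued informally to be complete by
Porter~\cite{Porter}. For a function-free variant of Earley deduction, Stephan
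and Brass~\cite{SB} use the same soundness argument as ours, and prove a
statement of the same shape as Lemma~\ref{lemma: main} by nested inductions.
The separation of scheduling from deduction follows Shieber, Schabes and
Pereira~\cite{SSP}.

Closest in method is Drabent's short correctness proof for the magic
transformation~\cite{Dra}. It uses sets of calls and successes that are closed
under substitution, and invokes a verification theorem going back to Bossi and
Cocco~\cite{BC} and to Drabent and Ma{\l}uszy\'nski~\cite{DM}. We take from
this work the notion of success and the use of such sets. Drabent's proof does
not deal with a depth bound, subsumption or scheduling. Ours covers all three
and invokes no verification theorem. QSQN is treated again
in~\cite{Cao,CN17}, which we have not been able to consult. What we say about
the original statement and proof refers to~\cite{NC}.

Section~\ref{section: prel} fixes notation and Section~\ref{section: QSQN}
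describes the method. Soundness and completeness are proved in
Section~\ref{section: sound-comp}, and termination and the complexity bound in
Section~\ref{section: complexity}. Section~\ref{section: conc} concludes.

%-------------------------------------------------------------------------------

\section{Preliminaries}
\label{section: prel}

We use the standard terminology of logic programming~\cite{Apt}. The letters
$A,B,F,H$ denote atoms and $Q,R,S$ denote possibly empty lists of atoms. A
goal is identified with its list of atoms, and a clause with empty body with
its head.

\subsection{Substitution and Unification}

An expression $E$ is \emph{more general} than each of its \emph{instances}
$E\sigma$, including itself. The \emph{term-depth} of an expression or a
substitution is the largest number of nested function symbols in it, with
constants and variables counting as $0$. Given the bound $l$, we call an
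expression or a substitution \emph{small} if its term-depth is at most $l$.
An expression that has a small instance is small.

The following property of most general unifiers (mgu's) will be used twice.
\begin{description}
\item[(U)] Let $A$ be an atom of a clause $C$, and let $F$ share no variable
with $C$. If $A\sigma$ is an instance of $F$, then $A$ and $F$ are unifiable,
and $C\sigma$ is an instance of $C\gamma$ for each of their mgu's $\gamma$.
\end{description}
Indeed, we can redefine $\sigma$ on the variables of $F$ so that
$F\sigma = A\sigma$, without changing $C\sigma$. Then $\sigma$ is a unifier,
so $\sigma = \gamma\eta$ for some $\eta$.

\subsection{Horn Knowledge Bases and SLD-Resolution}

Each predicate is either \emph{intensional} or \emph{extensional}. A
\emph{Horn knowledge base} consists of a finite set $P$ of definite clauses
with intensional heads and a finite set $I$ of extensional atoms, not
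necessarily ground. We write $I(p)$ for $\{\ovl{s} \mid p(\ovl{s}) \in I\}$.
A \emph{query} is a pair $(P,q(\ovl{x}))$, with $q$ intensional and $\ovl{x}$
a tuple of distinct variables. A tuple $\ovl{t}$ is a \emph{correct answer} if
$P \cup I \models \forall(q(\ovl{t}))$.

A \emph{refutation} of $G_0$ always means an SLD-refutation from $P \cup I$
with leftmost selection. Thus it is a sequence of goals $G_0,\ldots,G_h$ with
$G_h$ empty, in which $G_a = (B,S)$ is followed by
$G_{a+1} = (R,S)\theta_{a+1}$, where $A \gets R$ is a fresh variant of a clause
of $P \cup I$ and $\theta_{a+1}$ is an mgu of $A$ and $B$. Put
$\theta_{a,b} = \theta_{a+1}\ldots\theta_b$, which is the empty substitution
when $a = b$. The \emph{computed answer} is the restriction of $\theta_{0,h}$
to the variables of $G_0$. The next classical result is needed only for
Corollary~\ref{cor: comp}.

\begin{theorem}[Completeness of SLD-Resolution \cite{Clark,Apt}]
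\label{theorem: SLD}
Every correct answer is an instance of $\ovl{x}\theta$ for the computed answer
$\theta$ of some refutation of $q(\ovl{x})$.
\myend
\end{theorem}

Let $G_a = (Q,S)$ be a goal of a refutation. A step shortens a goal by at most
one atom, so there is a first $b \geq a$ at which $G_b$ has the length of $S$.
No atom of $S$ is resolved before then, so $G_b = S\theta_{a,b}$. We say that
the prefix $Q$ of $G_a$ is \emph{solved at} $b$. When $Q$ is a single atom $B$,
the atom $B\theta_{a,b}$ is called a \emph{success} of the
refutation~\cite{DM,Dra}. Bindings made after step $b$ play no part in it.

\begin{definition}
A refutation is \emph{$l$-bounded} if all its goals and all its intensional
successes are small.
\end{definition}

The hypothesis printed in~\cite{NC} is that the goals and just one success,
$q(\ovl{x})\theta_{0,h}$, are small.

%-------------------------------------------------------------------------------

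\section{Query-Subquery Nets}
\label{section: QSQN}

We restate Algorithm~1 of~\cite{NC}, grouping its instructions by their effect.
Let the clauses of $P$ be $\varphi_i = (A_i \gets B_{i,1},\ldots,B_{i,n_i})$.
For $1 \leq j \leq n_i+1$, put $Q_{i,j} = (B_{i,j},\ldots,B_{i,n_i})$ and let
$X_{i,j}$ be the set of variables of $Q_{i,j}$. The net has a node $v_{i,j}$
for each such pair, called a \emph{filter} if $j \leq n_i$ and a
\emph{post-filter} if $j = n_i+1$. A filter $v_{i,j}$ is \emph{storing} if
$B_{i,j}$ is intensional. Each other filter may be declared storing or not, at
will.

A \emph{subquery} for $v_{i,j}$ is a pair $(\ovl{t},\delta)$, where $\ovl{t}$
is a tuple of terms of the arity of $A_i$ and $\delta$ is a substitution with
domain contained in $X_{i,j}$. It is \emph{more general} than
$(\ovl{t}',\delta')$ if $\ovl{t}\gamma = \ovl{t}'$ and
$(\delta\gamma)_{|X_{i,j}} = \delta'$ for some~$\gamma$.

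\paragraph{Tables.}
Each intensional predicate $p$ has two tables of tuples, $\inp{p}$ and
$\ans{p}$, and each storing filter has a table of subqueries. An item
\emph{offered} to a table is ignored if a more general entry is present.
Otherwise it is inserted (as a fresh variant in the case of $\inp{p}$), and
the less general entries are deleted. Hence:
\begin{description}
\item[(T)] Once an item has been offered to a table, that table always
contains an entry more general than the item.
\end{description}

\paragraph{Operations.}
There are three. The first is performed by the pre-filter nodes of~\cite{NC}.
\begin{itemize}
\item \emph{Expand} $\ovl{s} \in \inp{p}$ with $\varphi_i$: if $p(\ovl{s})$ and
$A_i$ have an mgu $\gamma$, send $(\ovl{s}\gamma,\gamma_{|X_{i,1}})$ to
$v_{i,1}$.
\item \emph{Call} from a subquery $(\ovl{t},\delta)$ at a filter $v_{i,j}$: if
$B_{i,j}\delta = p(\ovl{s})$ is intensional, send $\ovl{s}$ to $\inp{p}$.
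\item \emph{Join} a subquery $(\ovl{t},\delta)$ at a filter $v_{i,j}$ with a
tuple $\ovl{s}$ from $I(p)$ or $\ans{p}$, where $p$ is the predicate of
$B_{i,j}$: if $B_{i,j}\delta$ and a fresh variant of $p(\ovl{s})$ have an mgu
$\gamma$, send $(\ovl{t}\gamma,(\delta\gamma)_{|X_{i,j+1}})$ to $v_{i,j+1}$.
\end{itemize}

\paragraph{Delivery.}
Items travel in batches, and a batch retains only its most general members. A
subquery $(\ovl{t},\delta)$ undergoes two \emph{depth tests}: it enters a batch
only if $\ovl{t}$ and $\delta$ are small, and a filter $v_{i,j}$ admits it only
if $B_{i,j}\delta$ is small. A storing filter offers each admitted subquery to
its table. A non-storing filter joins it at once with every tuple of the
relevant $I(p)$. The post-filter of a clause with head predicate $p$ offers
$\ovl{t}$ to $\ans{p}$. Tuples arriving at $\inp{p}$ are offered to that table.

\paragraph{Control.}
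An inserted entry is put on worklists for the following tasks.
\begin{itemize}
\item A tuple of $\inp{p}$ is to be expanded with each clause for $p$.
\item A subquery is to make its call, and to be joined with all tuples that
are in the relevant $I(p)$ or $\ans{p}$ when the task is executed.
\item A tuple of $\ans{p}$ is to be passed to a worklist of each filter with
predicate $p$, and from there to be joined with all subqueries that this
filter stores when the task is executed.
\end{itemize}
A task can be cancelled only if its entry is deleted from the
table.\footnote{The procedure \texttt{fire} of~\cite{NC} clears a worklist of
$\inp{p}$ or $\ans{p}$ only after delivering the results. No task is lost,
because this delivery never inserts into the table from which it started. All
other worklists are cleared before the delivery.}
A \emph{run} starts with empty tables and offers $\ovl{x}$ to $\inp{q}$. It
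then executes nonempty worklists in an arbitrary order, the \emph{control
strategy}. When no task is left, it returns $\ans{q}$. Every run halts, as is
shown independently in Section~\ref{section: complexity}.

\subsection{Subqueries as Clauses}

The \emph{clause of} a subquery $(\ovl{t},\delta)$ for $v_{i,j}$ is
\[
p(\ovl{t}) \gets Q_{i,j}\,\delta,
\qquad\mbox{where $p$ is the predicate of $A_i$.}
\]
Two substitutions agree on $Q_{i,j}$ exactly when they agree on $X_{i,j}$, and
every term in the range of $\delta$ occurs in $Q_{i,j}\delta$. The definitions
therefore translate as follows.
\begin{description}
\item[(C1)] A subquery is more general than another for the same node iff its
clause is more general than the other's clause.
\item[(C2)] A subquery whose clause is small passes both depth tests.
\item[(C3)] An expansion with mgu $\gamma$ sends a subquery with clause
$\varphi_i\gamma$. A join with mgu $\gamma$, applied to a subquery with clause
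$H \gets B,Q$, sends one with clause $(H \gets Q)\gamma$.
\end{description}

%-------------------------------------------------------------------------------

\section{Soundness and Completeness}
\label{section: sound-comp}

Fix a run with bound $l$ for $(P,q(\ovl{x}))$ on $I$. The storing filters and
the control strategy are arbitrary.

\begin{theorem}[Soundness]\label{theorem: sound}
If $\ovl{t}$ is ever in $\ans{p}$, then $P \cup I \models \forall(p(\ovl{t}))$.
\end{theorem}

\begin{proof}
By induction on time, the clause of every subquery sent is a consequence of
$P \cup I$. Indeed, by (C3) it is either an instance of a clause of $P$, or a
resolvent of an earlier such clause with an atom from $I$ or from an answer
table. An atom $p(\ovl{t})$ from an answer table is itself the clause of a
subquery sent earlier to a post-filter.
\myend
\end{proof}

Call a subquery \emph{kept} if it is in a table at the end of the run or was
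admitted by a non-storing filter. Call a clause \emph{known} if it is an
instance of
\begin{itemize}
\item the clause of a kept subquery, or
\item an atom $p(\ovl{s})$ with $\ovl{s}$ in $I(p)$ or in the final $\ans{p}$, or
\item a tautology $p(\ovl{s}) \gets p(\ovl{s})$ with $\ovl{s}$ in the final
$\inp{p}$.
\end{itemize}
Instances of known clauses are known. Only those of the second kind have an
empty body. The following lemma contains all that we need about the algorithm.

\begin{lemma}\label{lemma: closure}
Let $H \gets B,Q$ be known.
\begin{enumerate}
\item[(a)] Every small instance $B \gets R$ of a clause of $P$ is known.
\item[(b)] If $B$ is known and $H \gets Q$ is small, then $H \gets Q$ is known.
\end{enumerate}
\end{lemma}

\begin{proof}
First, \emph{a small instance $C$ of the clause of a subquery that was sent is
known}. By (C2), a subquery whose clause is more general than $C$ fails no
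depth test. It can leave its batch only in favour of a more general subquery,
whose clause is again more general than $C$, by (C1). So such a subquery is
admitted by a non-storing filter, or is offered to a table, or has its tuple
offered to an answer table. In the last two cases (T) applies.

(a) Let $B \gets R$ be an instance of $\varphi_i$, and let $p$ be the predicate
of $B$. Then $B$ is an instance of $p(\ovl{s})$ for some $\ovl{s}$ in the final
$\inp{p}$. This holds by definition if $H \gets B,Q$ comes from a tautology.
Otherwise it comes from a kept subquery, which has made its call, and (T)
applies. The tuple $\ovl{s}$ shares no variable with $\varphi_i$ and was
expanded with it. By (U) and (C3), this sent a subquery whose clause has
$B \gets R$ as an instance.

(b) If $H \gets B,Q$ comes from a tautology, then $H \gets Q$ is just $B$.
Otherwise it comes from a kept subquery $e$. The atom $B$ is an instance of
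$p(\ovl{s})$ for some $\ovl{s}$ in $I(p)$ or in the final $\ans{p}$. The run
has joined $e$ with $\ovl{s}$. For extensional $p$, this is because $e$ was
joined with all of $I(p)$. For intensional $p$, whichever of $e$ and $\ovl{s}$
was inserted last had its tasks executed while the other was in its table. By
(U) and (C3), this join sent a subquery whose clause has $H \gets Q$ as an
instance.
\myend
\end{proof}

\begin{lemma}\label{lemma: main}
In an $l$-bounded refutation, let a prefix $Q$ of $G_a$ be solved at $b$. If
$H \gets Q$ is known and $H\theta_{a,b}$ is small, then $H\theta_{a,b}$ is
known.
\end{lemma}

\begin{proof}
We use induction on $b-a$. If $Q$ is empty, then $b = a$ and there is nothing
to prove. Let $Q = (B,Q')$ and let $B$ be solved at $c$, so that
$a < c \leq b$.

We claim that the success $B\theta_{a,c}$ is known. If $B$ is extensional, the
success is an instance of an atom of $I$. Otherwise step $a+1$ provides an
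instance $B\theta_{a+1} \gets R$ of a clause of $P$, where $R$ is a prefix of
$G_{a+1}$ solved at $c$. This instance is small, since its body is part of a
goal and its head is more general than the small success $B\theta_{a,c}$. It is
therefore known, by Lemma~\ref{lemma: closure}(a) applied to
$(H \gets B,Q')\theta_{a+1}$. The induction hypothesis for $a+1$ and $c$ gives
the claim.

The clause $(H \gets Q')\theta_{a,c}$ is small too, since its body is a prefix
of $G_c$ and its head is more general than $H\theta_{a,b}$. It is therefore
known, by Lemma~\ref{lemma: closure}(b) applied to $(H \gets B,Q')\theta_{a,c}$.
Its body is solved at $b$, so the induction hypothesis for $c$ and $b$ shows
that $H\theta_{a,b}$ is known.
\myend
\end{proof}

\begin{theorem}[Completeness]\label{theorem: comp}
If $\theta$ is the computed answer of an $l$-bounded refutation of
$q(\ovl{x})$, then $\ovl{x}\theta$ is an instance of a tuple in the final
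$\ans{q}$. The same holds with $p$ and $\ovl{s}$ in place of $q$ and $\ovl{x}$,
for every intensional $p$ and every $\ovl{s}$ in the final $\inp{p}$.
\end{theorem}

\begin{proof}
Let $A$ be the refuted atom. The clause $A \gets A$ is known, by (T) in the
case $A = q(\ovl{x})$. The atom $A\theta = A\theta_{0,h}$ is an intensional
success, hence small. By Lemma~\ref{lemma: main} it is known, and a known
intensional atom is an instance of an atom from a final answer table.
\myend
\end{proof}

\begin{corollary}\label{cor: comp}
For every correct answer $\ovl{t}$ there is $l_0$ such that every run with
bound $l \geq l_0$ returns a tuple more general than $\ovl{t}$. If $P$ and $I$
have no function symbols, one can take $l_0 = 0$.
\end{corollary}

\begin{proof}
Take the refutation given by Theorem~\ref{theorem: SLD}, and let $l_0$ be the
largest term-depth of its goals and successes. An mgu of function-free atoms
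is function-free, so $l_0 = 0$ when $P$ and $I$ are function-free.
\myend
\end{proof}

Two remarks relate Theorem~\ref{theorem: comp} to the statement printed
in~\cite{NC}.

\begin{remark}
The added hypothesis is needed only because of the depth test on the tuple
$\ovl{t}$ of a subquery. If that test is removed, the printed statement holds
for every run that halts, although halting is no longer guaranteed. To see
this, call a clause small when its body is small. Then (C2) remains true, and
the proofs above apply with no condition on heads or successes.
\end{remark}

\begin{remark}
The printed statement cannot be saved by running the algorithm with a larger
bound that depends only on the query and on $l$. Consider
\[
q \gets p(0,x), \qquad p(u,f(y)) \gets e(u,w),\, p(w,y), \qquad p(1,1) \gets,
\]
and let $I(e)$ be a simple path of $n$ edges from $0$ to $1$ through constants.
Then $q$ has a refutation with function-free goals and empty computed answer.
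By soundness, the only possible entry of $\ans{p}$ that unifies with $(0,x)$ is
$(0,f^n(1))$. Hence no run with a bound below $n$ answers $q$.
\end{remark}

%-------------------------------------------------------------------------------

\section{Data Complexity}
\label{section: complexity}

The argument here is the counting argument of~\cite{NC}, phrased for clauses.
As there, terms are represented by directed acyclic graphs. Unification then
takes polynomial time~\cite{PaWe}, and so do instance tests and depth tests.

\begin{theorem}\label{theorem: complexity}
Every run halts. If the query, the bound $l$ and a bound on the arities of
function symbols are fixed, its running time is polynomial in the size $N$
of~$I$.
\end{theorem}

\begin{proof}
View each table entry as an atom or a clause. Its predicates are determined by
the table, and its term-depth exceeds that of $P$ by at most $l$. So it has at
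most $k$ symbol occurrences, where $k$ depends only on the three fixed
parameters. Its constants and function symbols come from $P \cup I$. Up to
renaming there are thus $O(N^k)$ possible entries. By (T) and (C1), no table
inserts two variants of the same entry. The number of insertions is therefore
polynomial, and so is the number of tasks.

A task performs polynomially many operations directly. Each result passes
through at most $\max_i n_i$ non-storing filters, and each of these multiplies
the number of subqueries by at most $N$. Altogether there are polynomially
many operations, depth tests and comparisons. Each takes polynomial time,
because operations act only on items of bounded size and on members of
$P \cup I$. Finally, every single input has some bound on its arities, so
every run halts.
\myend
\end{proof}

The arity bound is not explicit in~\cite{NC}. It is automatic for a signature
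with finitely many function symbols, and it cannot be omitted. Take $l = 1$
and the clauses $q(x) \gets s(x)$ and $q(y) \gets q(x),e(x,y)$. Let $g$ be
$n$-ary, let $I(s) = \{g(0,\ldots,0)\}$, and let $I(e)$ consist of the $n$
pairs $(g(x_1,\ldots,0,\ldots,x_n),\,g(x_1,\ldots,1,\ldots,x_n))$ that change
one position from $0$ to $1$. Then $I$ has size $O(n^2)$, while the output has
$2^n$ tuples by Theorems~\ref{theorem: sound} and~\ref{theorem: comp}.

\begin{corollary}
For knowledge bases without function symbols, QSQN with $l = 0$ is sound and
complete and has PTIME data complexity.
\myend
\end{corollary}

This combines Theorem~\ref{theorem: sound}, Corollary~\ref{cor: comp} and
Theorem~\ref{theorem: complexity}.

%-------------------------------------------------------------------------------

\section{Conclusions}
\label{section: conc}

The instances of the clauses in a finished query-subquery net are closed,
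within the depth bound, under the two rules of Earley deduction. Subsumption,
batching and the control strategy matter only in checking this fact, and
completeness follows from it by one induction. The completeness theorem
of~\cite{NC} is false as printed, and becomes true once the depth bound is also
required of the intensional successes of the refutation. Completeness for
function-free knowledge bases and for sufficiently large bounds is unaffected.
We have not treated the variant of the method with tail recursion elimination,
whose properties are stated in~\cite{NC} without proof.

%-------------------------------------------------------------------------------

\end{document}
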